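# Iterated Coresets Are Nearly Communication Optimal for Fixed-Dimensional SVMs with Bounded Margin Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors, how many bits are needed to train a support vector machine in a given number of rounds. The dimension $d$ and a sufficiently small regularization parameter are fixed, and the data have bounded density near the optimal margin. Suppose that at least $C\epsilon^{-2}$ points are split among $N$ machines, where $2\le N\le\epsilon^{-2}$. Then locating the minimizer to within $\epsilon$ in $T$ rounds takes
$$\tilde\Theta\Big(N+N^{\frac1{d+1}}\,\epsilon^{-\frac{2d}{(d+1)T}}\Big)$$
bits. For the squared hinge loss, the second term becomes $N^{3/(d+3)}\epsilon^{-2d/((d+3)(2^T-1))}$. The lower bounds hold for all randomized protocols. They are attained by the iterative scheme of Reddi, Póczos and Smola, once its covers are replaced by randomized coresets that preserve gradients. As a consequence, one-pass SVM training to objective error $\delta$ needs $\tilde\Omega(\delta^{-d/(d+1)})$ bits of memory in fixed dimension.

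## 1 INTRODUCTION

A support vector machine (SVM) is trained by minimizing a regularized empirical loss. After multiplying each example by its label, we have points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ and seek the minimizer $w_*$ of

$$f(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n(1-x_i^\top w)_+^s. \tag{1}$$

Here $s\ge1$ is an integer. The hinge loss is $s=1$ and the squared hinge loss is $s=2$.

For data spread over several machines, Reddi, Póczos and Smola [16] proposed the following iteration. Take a ball known to contain $w_*$. Points far from the margin have linear hinge loss on this ball, so they can be merged into one vector. Summarize the other points by a *coreset*, minimize the summary, and shrink the ball. They observed that the method communicates little when few points lie near the margin.

Their coreset is a geometric cover. If a fraction of order $r$ of the data lies within $r$ of the margin, their Theorem 2 needs a cover of mesh $O(\epsilon)$ to certify accuracy $\epsilon$. Such a cover can have $\Omega(\epsilon^{-(d-1)})$ points, however many rounds are used. *We ask how far this cost can be lowered, and whether a protocol of any other kind can beat the best iterated coreset.* We answer both questions for fixed $d$, small fixed $\lambda$, and bounded margin density (Definition 1).

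- We prove a lower bound for every number of rounds $T$ and every number of machines $2\le N\le\epsilon^{-2}$, given $n\ge C\epsilon^{-2}$ points. It places no restriction on what messages contain.
- We give an iterated coreset algorithm that matches it up to polylogarithmic factors. With about $m$ bits per machine, the optimal error for the hinge loss shrinks by about $N^{-1/2}m^{-(d+1)/(2d)}$ per round.
- For one round, the matching bounds need no margin assumption. The lower bound also raises the known exponent for one-pass SVM optimization from $1/2$ [1] to $d/(d+1)$.

The main obstacle is that the kink of a hinge function is a whole hyperplane. Hard instances placed near different candidate solutions therefore interfere with one another. We use stationary Gaussian fields instead, one for each round, with frequencies on few rays. Each field displaces the minimizer and so determines where the next field must be read.

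Section 2 reviews earlier work. Section 3 sets up the model and states the main theorem. Sections 4 and 5 prove its upper and lower bounds.

## 2 RELATED WORK

**Screening and aggregation:** Merging the points whose side of the solution is already known goes back at least to Portnoy and Koenker [15]. Ball tests for SVMs are studied in [13]. We take the architecture of our algorithm from [16].

**Coresets and sketches:** The exponent $2d/(d+1)$ comes from the discrepancy of halfspaces [11]. Siegel [18] proved the sparsification theorem for powers of the hinge that we use, and Siegel and Xu [19] proved entropy lower bounds using ridge functions in many directions. Huang and Yi [9] analyzed distributed $\epsilon$-approximations, including the saving from independent errors on different machines. Li, Lin and Woodruff [10] gave nearly tight sketches for evaluating the SVM objective in fixed dimension. These results concern the description of a function, and they do not show that finding its minimizer is hard. For that task, Andoni et al. [1] proved one-pass lower bounds of order up to $\delta^{-1/2}$ at objective error $\delta$, against an upper bound of $O(d/(\lambda\delta))$ words.

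**Distributed methods:** Multi-round SVM methods include [21], for identically distributed data, and [5], which exchanges representative points. Tsitsiklis and Luo [20] and Ghadiri et al. [7] give bit lower bounds for convex optimization that grow logarithmically in $1/\epsilon$. Arjevani and Shamir [2] bound the number of rounds under a structural assumption on the algorithm, and treat one round without it. Polynomial trade-offs with rounds are known for selection [8], which is close to our case $d=s=1$, and for exact low-dimensional linear programming [3]. We know of no earlier matching bounds for (1) with $d\ge2$.

**Techniques:** Our induction over rounds follows the pointer chasing argument of Nisan and Wigderson [12]. The use of the entropy power inequality across machines comes from Oohama's work on the CEO problem [14]. The randomized telescoping sum in Section 4 is the device of Rhee and Glynn [17].

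## 3 A GENERAL FRAMEWORK

We fix $d\ge1$, $s\ge1$, $\lambda>0$ and $\Gamma\ge2$. Constants $c,C>0$ depend only on these parameters and may change from line to line. We take $\epsilon$ sufficiently small and put $L=\lceil\log_2(1/\epsilon)\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $L^{C}$, uniformly in $n$, $N$ and $T$. We write $\mathcal B(w,R)$ for the ball of radius $R$ about $w$.

**Definition 1.** *(Bounded margin density) A data set has bounded margin density if*
$$\#\{i:|1-x_i^\top w_*|\le r\}\le\Gamma rn\qquad\text{for all }r\ge\epsilon .$$

This is the behavior of a large sample from a distribution with bounded density. It does not require the machines to hold similar data.

**Definition 2.** *(Protocol) Each of $N$ machines holds $n/N$ points. In each of $T$ rounds, the machines simultaneously send self-delimiting messages. A message may depend on the sender's data, on all messages of earlier rounds, and on public or private coins. A coordinator without data then outputs $\hat w$. The cost is the maximum total number of bits sent. The protocol is correct if $\|\hat w-w_*\|\le\epsilon$ with probability at least $2/3$ on every input with bounded margin density.*

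Local computation is unrestricted. Put

$$a=\frac12+\frac{2s-1}{2d},\qquad S_T=1+s+\dots+s^{T-1},\qquad m_*=\left(\frac{\epsilon^{-1/S_T}}{\sqrt N}\right)^{1/a}.$$

**Theorem 1.** *There is $\lambda_0=\lambda_0(d,s)>0$ such that for each $\lambda\le\lambda_0$ the following holds with a constant $C_0$. Let $T\ge1$ and $2\le N\le\epsilon^{-2}$, and let $n\ge C_0\epsilon^{-2}$ be a multiple of $N$. The least cost of a correct $T$-round protocol is $\tilde\Theta(N+Nm_*)$.*

Some bound on $\lambda$ is necessary. For large $\lambda$, every loss is a polynomial on a ball known to contain $w_*$.

The lower bound rests on two standard facts about Gaussian vectors. We write $\gamma$ for the standard Gaussian measure on the space at hand, and $P\mu$ for the image of a measure $\mu$ under a map $P$. Information is measured in nats. The first fact is the entropy form of the geometric Brascamp–Lieb inequality; see [4].

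**Lemma 1.** *Let $P_u$ be orthogonal projections of a Euclidean space, and let $\nu$ be a finite measure with $\int P_u\,d\nu(u)\preceq\eta I$. For every probability measure $\mu$,*
$$\int \mathrm{KL}(P_u\mu\,\|\,P_u\gamma)\,d\nu(u)\le\eta\,\mathrm{KL}(\mu\,\|\,\gamma).$$

*Proof.* Run the Ornstein–Uhlenbeck flow from $\mu$. It commutes with orthogonal projections. At a given time, let $X$ have the evolved law, with density $q$ relative to $\gamma$. The relative score of $P_uX$ is $\mathbb E[P_u\nabla\log q(X)\mid P_uX]$. Its relative Fisher information is therefore at most $\mathbb E\|P_u\nabla\log q(X)\|^2$. The integral of this against $\nu$ is at most $\eta$ times the relative Fisher information of $X$. Integrating over time gives the claim, by de Bruijn's identity. □

**Lemma 2.** *Let $g^1,\dots,g^p$ be independent standard Gaussian vectors and $\bar g=p^{-1/2}\sum_jg^j$. Let $Z=(V,M)$, where $V$ is independent of $(g^j)_j$ and $M$ takes at most $2^K$ values. If the $g^j$ are conditionally independent given $Z$, then $I(\bar g;Z)\le K/p$.*

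*Proof.* The entropy power inequality [6], applied conditionally, gives $h(\bar g\mid Z)\ge\frac1p\sum_jh(g^j\mid Z)$. Also $h(\bar g)=h(g^j)$. Hence
$$I(\bar g;Z)\le\frac1p\sum_jI(g^j;Z)=\frac1pI\big((g^j)_j;M\mid V\big)\le\frac Kp.\qquad\square$$

## 4 CORESET ALGORITHM

We control the Lipschitz constant of the coreset error, where [16] controls its magnitude. The tool is the first-derivative case of Siegel's approximation theorem.

**Lemma 3.** *[18] For every probability measure $\mu$ on $\mathbb S^{d-1}\times[-1,1]$ and every $m\ge1$, there is a probability measure $\mu'$ on the same set, with at most $m$ atoms, such that*
$$v\mapsto\int(\theta^\top v+b)_+^s\,d(\mu-\mu')(\theta,b)$$
*is $Cm^{-a}$-Lipschitz on the unit ball.*

We may assume $T\le L$, since $m_*=O(1)$ already at $T=L$. As $f(0)=1$, we have $\|w_*\|\le R_0:=\max\{1,\sqrt{2/\lambda}\}$. For a large constant $C_1$, set

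$$\varrho=(\epsilon/R_0)^{1/S_T},\qquad R_t=R_0\varrho^{S_t},\qquad m=\left\lceil\big(C_1L/(\varrho\sqrt N)\big)^{1/a}\right\rceil .$$

Then $R_t=\varrho R_0^{1-s}R_{t-1}^s$ and $R_T=\epsilon$. Let $\mathcal N$ be an $\epsilon^3$-net of $\mathcal B(0,R_0)$ with $O(\epsilon^{-3d})$ points.

In round $t$, write $R=R_{t-1}$ and $w=w_{t-1}+2Rv$ with $\|v\|\le1$. Call $x$ *near* if $|1-x^\top w_{t-1}|\le2R\|x\|$. The loss of any other point is a polynomial of degree at most $s$ on this ball. The loss of a near point has the form $(2R\|x\|)^s(\theta^\top v+b)_+^s$ with $\|\theta\|=1$ and $|b|\le1$. We represent it by an atom of mass $(2R\|x\|)^s/n$ at $(\theta,b)$.

---

**Algorithm 1** Iterated Gradient-Preserving Coresets

Start from $w_0=0$. For $t=1,\dots,T$:

1. Each machine sends the polynomial contributed to $f$ by its points that are not near.
2. It splits the measure of its near points into as few pieces as possible, each of mass at most $3\Gamma R(2R)^s/N$. Atoms may be split.
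3. For each piece and each $0\le l\le\lceil\log_2N\rceil$, it computes the approximating function $H_l$ with $2^lm$ atoms given by Lemma 3.
4. It sends $H_0$. Independently for each piece and each $l\ge1$, it sends $2^l(H_l-H_{l-1})$ with probability $2^{-l}$.
5. Let $\hat f$ be the regularizer plus all functions sent. Let $w_t$ minimize $\hat f$ over $\mathcal N\cap\mathcal B(w_{t-1},2R)$.

---

All transmitted numbers are rounded to $O(L)$ bits, so that $\hat f$ changes by at most $\epsilon^3$ on the ball. The machines need only $w_{t-1}$ from earlier rounds, so charging for the coordinator's replies would add just $\tilde O(N)$ bits.

**Theorem 2.** *For every fixed $\lambda>0$ and $N\le\epsilon^{-2}$, Algorithm 1 gives a correct protocol of cost $\tilde O(N+Nm_*)$. For $T=1$ it needs no margin assumption.*

*Proof.* Suppose $\|w_{t-1}-w_*\|\le R$. Every near point satisfies $|1-x^\top w_*|\le3R$, so there are at most $3\Gamma Rn$ of them. For $t=1$ this count is trivial. Hence there are at most $2N$ pieces. As a function of $w$, the error of each $H_l$ has Lipschitz constant at most $CR^sN^{-1}(2^lm)^{-a}$.

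Put $\Delta=R^sN^{-1/2}m^{-a}$, and ignore rounding for the moment. By telescoping, $\mathbb E\hat f-f$ has Lipschitz constant at most $CR^s(Nm)^{-a}\le C\Delta$.

Let $\bar w$ be a net point nearest to $w_*$, and fix $w$ in the ball. The centered version of $\hat f(w)-\hat f(\bar w)$ is a sum of independent terms. Since $a>1/2$ and $2^l\le2N$, each term is at most $C\Delta\|w-\bar w\|$ in absolute value. Their total variance is at most
$$CN\sum_l2^l\,\frac{R^{2s}}{N^2}\,(2^lm)^{-2a}\|w-\bar w\|^2\le C\Delta^2\|w-\bar w\|^2 .$$
Apply Bernstein's inequality and a union bound, and restore the rounding. With probability at least $1-\epsilon$, all net points in the ball satisfy
$$|(\hat f-f)(w)-(\hat f-f)(\bar w)|\le CL\Delta\|w-\bar w\|+2\epsilon^3 .$$
Since $\hat f(w_t)\le\hat f(\bar w)$, strong convexity gives
$$\frac\lambda2\|w_t-w_*\|^2\le f(w_t)-f(w_*)\le CL\Delta\big(\|w_t-w_*\|+\epsilon^3\big)+C\epsilon^3 .$$
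Thus $\|w_t-w_*\|\le CL\Delta+C\epsilon^{3/2}\le R_t$ when $C_1$ is large.

While this invariant holds, a round costs $O(NmL^2)$ bits in expectation. We abort if the total would exceed ten times the resulting bound for $T$ rounds. The failure probability is at most $0.1+T\epsilon<1/3$. □

## 5 LOWER BOUND

**Theorem 3.** *Under the assumptions of Theorem 1, every correct $T$-round protocol has cost $K=\tilde\Omega(N+Nm_*)$.*

Theorems 2 and 3 together prove Theorem 1. We first show that a protocol for (1) can solve a family of fixed point equations. We then construct a hard distribution on these equations.

### From ridge functions to data sets

Let $w_c=(4\sqrt d,0,\dots,0)$ and $\mathcal B=\mathcal B(w_c,1)$. Let $\Theta$ be a finite set of unit vectors with first coordinate at least $d^{-1/2}$, and put $I_\theta=[\theta^\top w_c-1,\theta^\top w_c+1]$. Call
$$\phi(w)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\psi_\theta(\theta^\top w)$$
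*admissible* if each profile $\psi_\theta$ is smooth and its derivatives of orders $0,\dots,s+1$ are bounded by $\tau$ on $I_\theta$.

**Lemma 4.** *Let $\lambda\le\lambda_0(d,s)$. There are constants $\tau,C_0>0$, independent of $\Theta$, and a map $\chi:\mathbb R^d\to\mathbb R^d$ whose norm and Lipschitz constant are at most $1/4$, with the following property. Let $n\ge C_0\epsilon^{-2}$. Each machine $j$ can generate random data from an admissible $\phi^j$ so that, for any $u\in\mathcal B(w_c,1/2)$ satisfying*
$$\Big\|u-w_c+\chi(u)+\frac1{\lambda N}\sum_j\nabla\phi^j(u)\Big\|\le\epsilon, \tag{2}$$
*a correct protocol returns $\|\hat w-u\|\le3\epsilon$ with probability at least $0.6$.*

*Proof.* Let $b$ be the right endpoint of $I_\theta$. For $z\in I_\theta$, Taylor's formula at $b$ gives
$$\psi_\theta(z)=\sum_{l=1}^{s+1}c_l(b+l-z)^s+\frac{(-1)^{s+1}}{s!}\int_{I_\theta}(t-z)_+^s\,\psi_\theta^{(s+1)}(t)\,dt,\qquad|c_l|\le C\tau .$$
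Here we expanded the Taylor polynomial in the basis $(b+l-z)^s$.

The function $(t-\theta^\top w)_+^s$ is $t^s$ times the loss of the point $\theta/t$, and $3\le t\le C$. Let $\beta_\theta$ be the image under $t\mapsto\theta/t$ of Lebesgue measure on $I_\theta$ plus unit atoms at $b+1,\dots,b+s+1$. On $\mathcal B$, the function $\psi_\theta(\theta^\top w)$ is then the loss of a signed measure bounded in absolute value by $C_2\tau\beta_\theta$, for a constant $C_2$.

Add $C_2\tau\beta_\theta$ to make this measure positive, and average over $\theta$. Add mass $1/2$ at $x_0=2\lambda w_c/s$, and put the remaining mass at the origin. For small $\lambda$ and $\tau$, this is a probability distribution on the unit ball. Up to an additive constant, its expected loss on $\mathcal B$ is $G+\phi$, where
$$G(w)=\tfrac12(1-x_0^\top w)^s+C_2\tau\,G_1(w).$$
Here $G_1$ is the average loss of the measures $\beta_\theta$. On $\mathcal B$ it is a polynomial of degree at most $s+1$ with bounded coefficients.

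Put $\chi=w_c+\nabla G/\lambda$ on $\mathcal B$, and extend it by composing with the projection onto $\mathcal B$. Its norm and Lipschitz constant are $O(\lambda+\tau/\lambda)$, with a constant depending only on $d$ and $s$. Both are at most $1/4$ if we choose first $\lambda_0$ and then $\tau$ small enough.

For $w\in\mathcal B$, the origin and $x_0$ satisfy $|1-x^\top w|>3/4$. The point $\theta/t$ satisfies $|1-x^\top w|=|t-\theta^\top w|/t$, and the atoms have $|t-\theta^\top w|\ge1$. Decreasing $\tau$ if needed, we get
$$\Pr\big(|1-x^\top w|\le r\big)\le C\tau r\le r/4\qquad(w\in\mathcal B,\ 0\le r\le3/4). \tag{3}$$

Each machine draws $n/N$ independent points from its distribution. Let $W$ minimize $F=\mathbb Ef$. Condition (2) says $\|\nabla F(u)\|\le\lambda\epsilon$, so $\|W-u\|\le\epsilon$. By (3), $f$ is almost surely differentiable at $W$. Its gradient there has mean zero and second moment at most $C/n$. For large $C_0$, we therefore have $\|w_*-W\|\le\epsilon$ with probability at least $0.95$.

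It remains to check the margin condition. Consider the scales $r_l=\frac34 2^{-l}\ge\epsilon$. By (3) and Chebyshev's inequality, with probability at least $1-8/(n\epsilon)$, for every $l$ at most $nr_l/2$ points satisfy $|1-x^\top W|\le r_l$. Given $r\in[\epsilon,1/2)$, choose $l$ with $r+\epsilon\le r_l\le4r$. Then at most $2rn$ points satisfy $|1-x^\top w_*|\le r$. For $r\ge1/2$ this is trivial.

So with probability at least $2/3-0.05-o(1)\ge0.6$, each of $\|\hat w-w_*\|$, $\|w_*-W\|$ and $\|W-u\|$ is at most $\epsilon$. □

### The hard distribution

Set $N'=\lfloor N/2\rfloor$, $A=L^{-d-3}$ and
$$k=\left\lfloor\left(\frac{A^{s+1}\sqrt{N'}}{LN}\,\epsilon^{-1/S_T}\right)^{1/(ad)}\right\rfloor .$$
Assume for now that $k\ge2$. Then $k^d=\tilde\Omega(m_*)$, $k^d\le\epsilon^{-2}$ and $T\le L$.

Our frequencies form the set
$$\Xi=\Big\{\tfrac{k+l_1}k\big(1,\tfrac{l_2}k,\dots,\tfrac{l_d}k\big):l_1,\dots,l_d\in\{1,\dots,k\}\Big\}.$$
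Its $k^d$ elements are $1/k$-separated and have norms in $[1,2\sqrt d]$. They lie on $k^{d-1}$ rays, whose unit directions form $\Theta$. The matrices
$$\Sigma=k^{-d}\sum_{\xi\in\Xi}\xi\xi^\top,\qquad\Sigma_\Theta=k^{1-d}\sum_{\theta\in\Theta}\theta\theta^\top$$
are both at least $cI$. This holds because, for uniform indices, the $l_i/k$ are independent with variance at least $1/16$.

Define amplitudes $\sigma_t$ and wavelengths $h_t$ by
$$\sigma_0=A,\qquad h_t=\sigma_{t-1}/k,\qquad\sigma_t=A\,\frac{\sqrt{N'}}N\,k^{-(d-1)/2}\,h_t^s .$$
Thus $\sigma_t=\rho\sigma_{t-1}^s$ with $\rho=A\sqrt{N'}N^{-1}k^{-ad}$. Since $s^T\le sS_T$, the choice of $k$ gives
$$\sigma_t\le Ah_t\le A\sigma_{t-1},\qquad\sigma_T=\rho^{S_T}A^{s^T}\ge(\rho A^s)^{S_T}\ge L\epsilon. \tag{4}$$

Form an *odd team* and an *even team* of $N'$ machines each. A leftover machine gets $\phi^j=0$ and is counted with the even team for communication. The input has levels $0,\dots,T$, and level $t$ belongs to the team of its parity.

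At level $0$, the $N'$ even machines share one standard Gaussian $g_0\in\mathbb R^d$. Each receives the function $\lambda A\,g_0^\top w$. At level $t\ge1$, each of the $N'$ owning machines receives its own independent standard Gaussian $g_t^j\in\mathbb C^\Xi\cong\mathbb R^{2k^d}$ and the function
$$\lambda A\,h_t^{s+1}k^{-d+1/2}\,\mathrm{Re}\sum_{\xi\in\Xi}g^j_{t,\xi}\,e^{\mathrm i\xi^\top w/h_t}.$$
Let $\phi^j$ be the sum of the functions that machine $j$ receives.

With probability $1-o(1)$, every $\phi^j$ is admissible. To see this, note that the profiles of level $0$ and of level $t$ are
$$\lambda A(\theta^\top\Sigma_\Theta^{-1}g_0)\,z\qquad\text{and}\qquad\lambda Ah_t^{s+1}k^{-1/2}\,\mathrm{Re}\sum_{\xi\parallel\theta}g^j_{t,\xi}\,e^{\mathrm i\|\xi\|z/h_t}.$$
At each $z\in I_\theta$, their derivatives of order at most $s+1$ are centered Gaussians with standard deviation $O(A)$. The number of profiles and their frequencies are polynomial in $1/\epsilon$, by (4). A union bound over a grid of polynomially small mesh therefore bounds all these derivatives by $CA\sqrt L$. Summing over levels gives $CAL^{3/2}\le\tau$. A machine whose profiles violate the bound uses $0$ instead when generating data.

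With $\bar g_t=N'^{-1/2}\sum_jg_t^j$, we have
$$\frac1{\lambda N}\sum_j\nabla\phi^j(w)=\sigma_0g_0+\sum_{t=1}^T\sigma_tX_t(w),\qquad X_t(w)=k^{-d/2}\,\mathrm{Re}\sum_\xi\mathrm i\xi\,\bar g_{t,\xi}\,e^{\mathrm i\xi^\top w/h_t}. \tag{5}$$

### Pointers

We now construct points $u_0,\dots,u_T$ such that $u_T$ satisfies (2). The point $u_t$ will depend on level $t$ only through a Taylor polynomial at $u_{t-1}$.

Let $J=3L$. Let $\mathcal P\subseteq\mathbb C^\Xi$ consist of the restrictions to $\Xi$ of complex polynomials of degree at most $J$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. For $y\in\mathbb C^\Xi$ and $v\in\mathbb R^d$, put
$$Q_y(v)=k^{-d/2}\,\mathrm{Re}\sum_\xi\mathrm i\xi\,y_\xi\sum_{l<J}\frac{(\mathrm i\xi^\top v)^l}{l!}.$$
This is real-linear in $y$. Also $Q_y=Q_{\Pi y}$, because the coefficient of $y_\xi$ and its conjugate are polynomials in $\xi$ of degree at most $J$. By Cauchy–Schwarz, the norm and Lipschitz constant of $Q_y$ on the unit ball are at most $C\|y\|$.

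Consider the real $d$-dimensional subspace
$$\mathcal P_0=\{(-\mathrm ik^{-d/2}\xi^\top b)_\xi:b\in\mathbb R^d\}\subseteq\mathcal P .$$
Its elements satisfy $Q_y(0)=\Sigma b$ and $\|y\|^2=b^\top\Sigma b$. Hence there is a constant $0<c_0\le1/(4\sqrt d)$ with
$$\|Q_y(v)\|\ge c\|y\|\qquad(y\in\mathcal P_0,\ \|v\|\le c_0). \tag{6}$$

Let $\pi$ be the projection onto $\mathcal B(0,c_0)$. Let $E_{t,u}$ be the unitary map that multiplies coordinate $\xi$ by $e^{\mathrm i\xi^\top u/h_t}$. Call $y$ *good* if $\|y\|\le D:=L^{d+1}$. Define recursively
$$Y_0=g_0,\qquad p_0(w)=\sigma_0Y_0,$$
$$Y_t=\Pi E_{t,u_{t-1}}\bar g_t,\qquad p_t(w)=\sigma_t\,Q_{Y_t}\Big(\pi\Big(\frac{w-u_{t-1}}{h_t}\Big)\Big)\quad(t\ge1),$$
except that $p_t=0$ whenever $Y_t$ is not good. For $t\ge-1$, the *pointer* $u_t$ is the solution of
$$w=w_c-\chi(w)-\sum_{0\le l\le t}p_l(w). \tag{7}$$

By (4), each $p_t$ has norm at most $CD\sigma_t$ and Lipschitz constant at most $CDA=C/L^2$. So the right side of (7) is a $\frac12$-contraction, the solution exists and is unique, and
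$$\|u_t-u_{t-1}\|\le CD\sigma_t. \tag{8}$$

Since $\bar g_t$ is independent of $u_{t-1}$, each $Y_t$ is standard Gaussian, in real dimension at most $2(J+1)^d$. By Markov's inequality, it fails to be good with probability $O(L^{-3})$.

**Lemma 5.** *With probability $1-o(1)$, the point $u_T$ lies in $\mathcal B(w_c,1/2)$ and satisfies (2).*

*Proof.* By (7), $\|u_T-w_c\|\le1/4+CDA\le1/2$. With probability $1-o(1)$, all $Y_t$ are good and all $\|\bar g_t\|\le Lk^{d/2}\le L/\epsilon$. By (4) and (8),
$$\|u_T-u_{t-1}\|\le CD\sigma_t\le c_0h_t .$$
So $p_t(u_T)/\sigma_t$ is the Taylor polynomial of $X_t$ at $u_{t-1}$, evaluated at $u_T$. It differs from $X_t(u_T)$ by at most $C2^{-J}\|\bar g_t\|\le CL\epsilon^2$. Comparing (5) with (7) gives (2). □

The next lemma says that a fresh pointer is well spread, and that on average it reads only a small part of the next level. Let $P_{t,u}=E_{t,u}^{-1}\Pi E_{t,u}$, which is an orthogonal projection.

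**Lemma 6.** *Fix $0\le t\le T$ and any values of $Y_0,\dots,Y_{t-1}$. Let $\nu$ be the image, under $Y_t\mapsto u_t$, of $\gamma$ restricted to good vectors.*

1. *The measure $\nu$ has density at most $C\sigma_t^{-d}$.*
2. *If $t<T$, then $\int P_{t+1,u}\,d\nu(u)\preceq\eta I$, where $\eta=CD^dJ^{2d}k^{-d}$.*

*Proof.* For the first claim, let $t\ge1$. Take good $y,y'$ with $y-y'\in\mathcal P_0$, and let $u,u'$ be their pointers. Let $\Psi$ be the left side minus the right side of (7) when $Y_t=y$. Then $\Psi$ is $\frac32$-Lipschitz and $\Psi(u)=0$. Moreover $\Psi(u')=\sigma_tQ_{y-y'}(v)$ for some $\|v\|\le c_0$. By (6),
$$\|y-y'\|\le C\|u-u'\|/\sigma_t .$$
Thus, within each coset of $\mathcal P_0$, the good preimage of a set of volume $V$ has $d$-dimensional volume at most $C\sigma_t^{-d}V$. The conditional Gaussian density on the coset is at most one, which proves the claim. For $t=0$, use $\mathbb R^d$ in place of $\mathcal P_0$.

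For the second claim, we first bound polynomials on $\Xi$. Let $q$ be a univariate polynomial of degree at most $J$. Then
$$\max_{l\in\{1,\dots,k\}}|q(l)|^2\le\frac{CJ^2}k\sum_{l=1}^k|q(l)|^2 .$$
This is trivial for $k=O(J^2)$. For larger $k$, Markov's inequality for derivatives shows that $|q|$ is at least half its maximum over $[1,k]$ on an interval of length $ck/J^2$.

An element of $\mathcal P$ has degree at most $J$ in each index $l_1,\dots,l_d$, so we can apply this bound once per index. It follows that an orthonormal basis $(q_r)$ of $\mathcal P$, which we may take to be real, satisfies
$$\sum_rq_r(\xi)^2=\max_{q\in\mathcal P,\,\|q\|=1}|q(\xi)|^2\le CJ^{2d}k^{-d}. \tag{9}$$

By the first claim and (8), $\nu$ is at most $CD^d$ times the Gaussian measure with mean $u_{t-1}$ and covariance $D^2\sigma_t^2I$. Recall that $\sigma_t/h_{t+1}=k$ and that $k\Xi$ is $1$-separated. So for every $z\in\mathbb C^\Xi$,
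$$\int\Big|\sum_\xi z_\xi e^{\mathrm i\xi^\top u/h_{t+1}}\Big|^2d\nu(u)\le CD^d\sum_{\xi,\xi'}|z_\xi||z_{\xi'}|\,e^{-D^2k^2\|\xi-\xi'\|^2/2}\le CD^d\|z\|^2 .$$
Apply this to the vectors $(q_r(\xi)z_\xi)_\xi$, sum over $r$, and use (9). We obtain $\int\|\Pi E_{t+1,u}z\|^2d\nu(u)\le\eta\|z\|^2$, as required. □

### Proof of Theorem 3

**The case $k\ge2$.** By Lemmas 4 and 5, a correct protocol satisfies
$$\Pr(\|\hat w-u_T\|\le3\epsilon)\ge1/2. \tag{10}$$
Fix its coins and the seeds used to generate the data so that (10) still holds. Every message is now a function of the sender's Gaussians and of earlier messages.

Let the block $M_t$ consist of the messages sent in rounds $t-1$ and $t$ by the team that owns level $t$. Then $M_t$ is determined by that team's input and $M_1,\dots,M_{t-1}$. The output is determined by $M_1,\dots,M_T$ and the input of the team that does not own level $T$.

Let $Z_t$ consist of $M_1,\dots,M_t$ and all individual Gaussians of levels below $t$. Prescribing the values of the first several blocks imposes a separate condition on each machine's input. Hence the two teams' inputs are independent given $Z_t$, and also given $Z_t'=(Z_t,M_{t+1})$.

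For the same reason, the vectors $g_{t+1}^j$ are independent given $Z'_t$. The shared vector $g_0$ does not affect this: it is part of $Z_t$ when $t\ge1$, and $M_1$ does not depend on it. Let $\mu$ be the law of $\bar g_{t+1}$ given $Z_t'$. Lemma 2 gives
$$\mathbb E\,\mathrm{KL}(\mu\,\|\,\gamma)=I(\bar g_{t+1};Z_t')\le K/N'. \tag{11}$$

Let $\delta_t$ be the expected total variation distance between $\gamma$ and the law of $Y_t$ given $Z_t$. Clearly $\delta_0=0$. We claim that
$$\delta_{t+1}\le\delta_t+O(L^{-3})+\sqrt{\eta K/N'}. \tag{12}$$

The block $M_{t+1}$ comes from the team that does not own level $t$. So $Y_t$ has the same law given $Z_t'$ as given $Z_t$. Passing from $Z_t'$ to $Z_{t+1}$ reveals level $t$, which fixes $u_t$ and leaves $\mu$ unchanged. Therefore
$$\delta_{t+1}=\mathbb E\,\mathrm{TV}\big(P_{t+1,u_t}\mu,\;P_{t+1,u_t}\gamma\big).$$
Given $Z'_t$, the quantity under the expectation is a function of $Y_t$ with values in $[0,1]$. Replacing the conditional law of $Y_t$ by $\gamma$ changes the expectation by at most $\delta_t$. Discarding vectors that are not good changes it by $O(L^{-3})$. By Pinsker's and Jensen's inequalities, what remains is at most
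$$\Big(\mathbb E\int\mathrm{KL}\big(P_{t+1,u}\mu\,\|\,P_{t+1,u}\gamma\big)\,d\nu(u)\Big)^{1/2}.$$
Lemma 1, Lemma 6 and (11) bound this by $\sqrt{\eta K/N'}$, which proves (12).

Given $Z_T$, the output $\hat w$ is independent of $Y_T$. The first part of Lemma 6, together with (4) and (12), now gives
$$\Pr(\|\hat w-u_T\|\le3\epsilon)\le\delta_T+O(L^{-3})+C(\epsilon/\sigma_T)^d\le L\sqrt{\eta K/N'}+o(1).$$
With (10), this yields $K\ge cN'/(L^2\eta)=\tilde\Omega(Nk^d)=\tilde\Omega(N+Nm_*)$.

**The case $k\le1$.** Here $m_*=\tilde O(1)$, so it suffices to prove $K=\tilde\Omega(N)$. Use the set $\Theta$ defined above for $k=2$. Form
$$p=\min\{N,\lfloor A^2/(L\epsilon)^2\rfloor\}=\tilde\Omega(N)$$
groups of $\lfloor N/p\rfloor$ machines. Give every machine of group $j$ the function $\lambda A(g^j)^\top w$, where the $g^j\in\mathbb R^d$ are independent standard Gaussians. Give the other machines $0$. With probability $1-o(1)$, all these functions are admissible.

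Let $u$ solve $u=w_c-\chi(u)-\sigma\bar g$, where $\sigma=A\lfloor N/p\rfloor\sqrt p/N\in[L\epsilon/2,A]$. Then $u\in\mathcal B(w_c,1/2)$ with probability $1-o(1)$. By Lemma 4, we can again fix the coins and seeds so that $\|\hat w-u\|\le3\epsilon$ with probability at least $1/2$.

On the other hand, $u$ has density at most $C\sigma^{-d}$, because $\bar g$ is a $C/\sigma$-Lipschitz function of $u$. The output is a function of the transcript, and the $g^j$ are independent given the transcript. By Lemma 2 and Pinsker's inequality, the same probability is at most $\sqrt{K/p}+C(\epsilon/\sigma)^d$. Hence $K\ge cp$. □

**Corollary 1.** *Fix $d$ and $\lambda\le\lambda_0(d,1)$, and let $s=1$. A one-pass streaming algorithm that, with probability $2/3$, returns $\hat w$ with $f(\hat w)\le f(w_*)+\delta$ needs $\tilde\Omega(\delta^{-d/(d+1)})$ bits of memory, on streams of length $O(1/\delta)$.*

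*Proof.* By strong convexity, the output is within $\epsilon=\sqrt{2\delta/\lambda}$ of $w_*$. Take $N=2$ and $T=1$, so that $k\ge2$. Stream the odd machine's data first, and let $M_1$ be the memory state. The argument above allows the output to depend on $M_1$ and on the entire input of the even machine, so it applies unchanged. □

The corollary also holds with a regularized bias term, as in [1]. Replace each $x$ by the two labeled examples $(x,1)$ and $(-x,-1)$. By symmetry the optimal bias is zero, and the optimal weight vector is again $w_*$.

## 6 CONCLUSION

For SVMs in fixed dimension with small fixed regularization and bounded margin density, we determined the trade-off among accuracy, rounds, machines and bits up to polylogarithmic factors. The covers of [16] can be replaced by much smaller coresets. After that change, no protocol improves on the strategy of merging far points and compressing near ones by more than these factors.

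We have not determined the cost of several rounds without the margin condition, or the dependence on $d$ and $\lambda$ when they vary with $\epsilon$. Our upper bound also concerns communication only, and we make no claim about its running time.
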